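# Estimating All Portfolio Distributions at Once: Near-Optimal Rates for the Empirical Bernstein Copula under Factor or Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the error of a copula estimate by the largest error it causes in the distribution function of a portfolio, over all weights and all marginal distributions. For $k$ assets and $n$ independent observations, the empirical Bernstein copula of order $n$ has error $\sqrt{k/n}$, up to logarithms, when the assets are conditionally independent with regular densities given a latent variable of any dimension. This covers Clayton copulae, and Gaussian and Student copulae with eigenvalues bounded away from zero. No estimator has a better rate than $\sqrt{k/n}$, even for Gaussian data. For fixed $k$ and a bounded copula density, we obtain the bound $n^{-1/2}(\log n)^{3/4}$ up to a power of $\log\log n$. The exponent $3/4$ is exact for the empirical measure under independence, so the planar exponent of Leighton and Shor persists in every dimension.

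## 1 Introduction

The attraction of a copula is that dependence can be estimated once and then combined with any margins. In finance the margins are re-estimated, stressed, or transformed by option payoffs, and the portfolio weights are chosen after seeing the data. A copula estimate should remain accurate through all of these operations. Accuracy in the usual supremum norm does not ensure this.

Sancetta and Satchell (2004) introduced the Bernstein copula with portfolio choice in mind, and suggested that it might ease the curse of dimensionality. Their mean square error for the density, $n^{-4/(k+4)}$, still requires a sample exponential in the dimension $k$. We show that the suggestion is correct for portfolio distributions. Under a latent factor condition, about $k/\varepsilon^2$ observations, up to logarithms, give every portfolio distribution within $\varepsilon$, for all margins simultaneously.

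The relevant sets have the form $\{\sum_j f_j(u_j)\le0\}$ with monotone $f_j$. The closest earlier work is Mainik (2015). He identified these sets in the study of risk aggregation, related them to lower layers, and showed that a functional central limit theorem is not available. He proved consistency, and gave a criterion for the rate $n^{-1/2}$ at given margins.

For $k=2$ the sets are essentially the planar lower layers. Their empirical discrepancy has order $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). For $k\ge3$, the discrepancy over lower layers is at least of order $n^{-1/k}$ (Dudley, 1999, ch. 12), so this comparison brings back the curse. Bounds for linear functionals, such as Bartl and Mendelson (2023), keep the margins fixed. Holzman et al. (2026) study uniform estimation in product spaces for general classes of sets.

Our proofs borrow several ideas. Random rounding of a threshold function appears in Schapire et al. (1998), and rounding is combined with anti-concentration in Servedio (2007). That a threshold set is determined by its one dimensional profiles goes back to Chow (1961) and Fishburn et al. (1990). The exponent $3/4$ comes, as in the planar theory, from square summability across scales. The new steps are a rounding scheme for arbitrary margins (Lemmas 2 and 3) and a description of the whole boundary surface at nearly the cost of one curve (Lemmas A2 and A3).

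Section 2 defines the distance and the estimator. Section 3 gives the regularity condition and examples. Section 4 contains the results, and Section 5 discusses what remains open. The proof for fixed dimension is in the Appendix.

## 2 The Portfolio Distance

Throughout, $k\ge2$ is the dimension, $n\ge3$ is the sample size, $m\le n$ is the order of the polynomial, and $\ell=\log n$. A copula is identified with its probability measure. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

**Definition 1.** *A set $A\subset[0,1]^k$ is additive if $A=\{u:\sum_jf_j(u_j)\le0\}$, where each $f_j:[0,1]\to\mathbb R$ is nondecreasing or nonincreasing. The portfolio distance is*
$$D(P,Q)=\sup\{|P(A)-Q(A)|:A\text{ additive}\}.$$

### 2.1 Some Properties of the Distance

(1) Every monotone function is a pointwise limit of continuous strictly monotone ones. Also, $\{S\le0\}$ is the limit of $\{S\le\theta\}$ as $\theta\downarrow0$ through values that are not atoms of $S$. Hence the supremum may be restricted to continuous strictly monotone $f_j$. For measures on the open cube, it also covers unbounded $f_j$.

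(2) Taking $f_j=w_jF_j^{-1}-x/k$, we see that $D$ bounds the error in $\Pr(\sum_jw_jX_j\le x)$ for all margins $F_j$, weights $w_j$ and levels $x$. It therefore bounds the error in expected utility for every monotone utility with values in $[0,1]$. Optimizing under $Q$ when $P$ is true loses at most $2D(P,Q)$.

(3) Let $T(u)=(T_1(u_1),\dots,T_k(u_k))$ with nondecreasing $T_j:[0,1]\to[0,1]$. If $A$ is additive, so is $T^{-1}A$. Changing one coordinate at a time shows that $A\triangle T^{-1}A$ has volume at most $2\sum_j\sup_u|T_j(u)-u|$.

### 2.2 The Bernstein Copula as a Random Change of Margins

We observe $n$ independent vectors from a distribution with continuous unknown margins and copula $C$. Let $P_n$ be the empirical measure of their unobserved probability transforms, and let $F_{nj}$ be its marginal distribution functions. The empirical copula $C_n$ is the distribution function of the ranks divided by $n$. The empirical Bernstein copula is
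$$\tilde C_B(u)=\sum_{v_1=0}^m\cdots\sum_{v_k=0}^mC_n\Big(\frac{v_1}m,\dots,\frac{v_k}m\Big)\prod_{j=1}^k\binom m{v_j}u_j^{v_j}(1-u_j)^{m-v_j}.$$
For $m=n$ this is the empirical beta copula, which is a genuine copula (Segers et al., 2017). The next lemma uses the order statistic representation of Baker (2008) and Segers et al. (2017).

**Lemma 1.** *For each $j$, let $V_{j,1}<\dots<V_{j,m}$ be the order statistics of a fresh uniform sample. Set $V_{j,0}=0$ and $T_j(u)=V_{j,\lceil mF_{nj}(u)\rceil}$. Then*
$$D(\tilde C_B,C)\le D(P_n,C)+E_V\sup_A|C(T^{-1}A)-C(A)|.\tag{1}$$

**Proof.** Since $\Pr(V_{j,r}\le u)=\sum_{v\ge r}\binom mvu^v(1-u)^{m-v}$, we have $\tilde C_B(A)=E_VP_n(T^{-1}A)$. Now use property (3). ■

## 3 A Regularity Condition and Some Examples

Some restriction on $C$ is needed: for the countermonotone copula, $D(P_n,C)=1$ almost surely. Let $U$ have distribution $C$, and put $Z_j=\log\{U_j/(1-U_j)\}$.

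**Condition 1.** *There are $L\ge1$ and a random element $W$ such that $Z_1,\dots,Z_k$ are conditionally independent given $W$, with densities $g_j(\cdot|W)$. With probability at least $1-1/n$, every $\log g_j(\cdot|W)$ is $L$-Lipschitz on $[Z_j-1,Z_j+1]$.*

Neither the dimension nor the law of $W$ is restricted, and the estimator uses neither $W$ nor $L$. In the following examples $k\le n$.

*Bernstein copulae.* A Bernstein copula of order $m_0$ with nonnegative density coefficients is a mixture of products of beta densities. In the variable $z$, these are proportional to $u^a(1-u)^b$ with $a,b\le m_0$. The logarithmic derivative is $a(1-u)-bu$, so $L=m_0$ will do.

*Gaussian and Student copulae.* Suppose the eigenvalues of the correlation matrix are at least $\lambda>0$. Write the underlying vector as $(Y+\sqrt\lambda\,\xi)/\rho$, where $Y$ is Gaussian, $\xi$ is standard Gaussian, and $\rho=1$ or $\rho^2\sim\chi^2_\nu/\nu$, all independent. Take $W=(Y,\rho)$.

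The marginal quantile $x(z)$ satisfies $x'\le c_\nu(1+|x|)$ and $|x''/x'|\le c_\nu$. Moreover,
$$(\log g_j)'=-\rho x'(\rho x-Y_j)/\lambda+x''/x'.$$
With probability at least $1-1/n$, all of $\rho,|Y_j|,|\xi_j|$ are $O(\sqrt\ell)$. Hence $L=O(\ell/\lambda)$, with a constant depending only on $\nu$.

*The Clayton (Kimeldorf and Sampson) copula.* For $\theta>0$, write $U_j=(1+E_j/W)^{-1/\theta}$, with $W$ gamma of shape $1/\theta$ and $E_j$ independent exponentials. Then
$$(\log g_j)'=\theta(1-u)(Wu^{-\theta}-1)-u.$$
Since $WU_j^{-\theta}=W+E_j$, we may take $L=c_\theta\ell$. Tail dependence is therefore allowed.

## 4 Estimation in the Portfolio Distance

### 4.1 Rates of Consistency

**Theorem 1.** *Under Condition 1,*
$$E\,D(\tilde C_B,C)\lesssim \ell^3\sqrt{\frac{kL}n}+\ell L\sqrt{\frac km}.$$

For $m=n$ and the examples of Section 3, with $m_0,\lambda,\nu,\theta$ fixed, this is $O(\ell^{7/2}\sqrt{k/n})$ uniformly in $k$.

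**Theorem 2.** *Let $\mathcal N$ be the set of Gaussian copulae whose correlation matrices have eigenvalues in $[1/2,2]$. For every estimator $\hat C$, even one that knows the margins,*
$$\sup_{C\in\mathcal N}E\,D(\hat C,C)\gtrsim\min\{1,\sqrt{k/n}\}.$$

Thus, when $L$ is at most a power of $\ell$, giving up normality and asking for all margins at once costs only logarithms. In fixed dimension we can drop Condition 1 and identify the power of the logarithm.

**Theorem 3.** *Fix $k\ge2$. There is an absolute constant $c$ such that, with $r_n=n^{-1/2}(\log n)^{3/4}$:*

*i. if the density of $C$ is at most $\prod_jh_j(u_j)$ for integrable functions $h_j$, then $E\,D(P_n,C)=O(r_n(\log\log n)^c)$;*

*ii. if the density is bounded, then $E\,D(\tilde C_B,C)=O(r_n(\log\log n)^c+m^{-1/2})$;*

*iii. for the product copula, $E\,D(P_n,C)\gtrsim r_n$.*

**Proof.** See the Appendix. ■

**Remark.** Part *iii* is Shor's planar lower bound. The new assertion is that further dimensions do not raise its exponent.

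### 4.2 Proof of Theorem 1

The bound is trivial unless $kL\le n/4$, which we assume. Given $\varepsilon\le1/2$, call a measure *$s$-spread* if every interval of length $s$ carries at most a fraction $\varepsilon$ of its mass. We use the inequality of Kesten (1969) in the following form: a sum of $N$ independent $s$-spread variables falls in any given interval of length $s$ with probability $O(\varepsilon/\sqrt N)$.

**Lemma 2.** *Let $\mu$ be an atomless probability measure on a compact interval, and let $H\ge1$ be an integer. There are numbers $s_1,\dots,s_H>0$ and a partition into $O(H/\varepsilon)$ intervals, called bins, each with a level in $\{1,\dots,H,\infty\}$, such that for $h\le H$:*

*i. $\mu$ dominates an $s_h$-spread measure of mass $2^{-h}$;*

*ii. each bin of level $h$ has length at most $2s_h$ and mass at most $\varepsilon2^{1-h}$;*

*iii. the total mass is at most $2^{1-h}$ at level $h$, and at most $2^{-H}$ at level $\infty$.*

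**Proof.** Property *i* holds for small $s$ and fails for large $s$. Choose $s_h$ so that it holds at $s_h$ and fails at $2s_h$. Cut the line into intervals of length $2s_h$, and call one *heavy* if its mass is at least $\varepsilon2^{-h-1}$.

Scale $\mu$ down on each heavy interval to exactly this mass. The resulting measure gives at most $\varepsilon2^{-h}$ to every interval of length $2s_h$. By the choice of $s_h$, its total mass is below $2^{-h}$. So there are at most $2/\varepsilon$ heavy intervals, and their complement has mass below $2^{-h}$.

Give each point as its level the first $h$ at which it lies in a heavy interval. This yields *iii*. Cut at the endpoints of all heavy intervals. A further $O(1/\varepsilon)$ cuts per level yield *ii*. ■

**Lemma 3.** *Assume Condition 1 and $1/n\le\varepsilon\le1/2$. There is a class $\mathcal G_\varepsilon$ that cuts at most $\exp\{O(kL\ell^3/\varepsilon)\}$ subsets from any $2n$ points and has the following property. For any $n$ points, and any additive $A$ with continuous strictly monotone $f_j$, there are $A^\pm\in\mathcal G_\varepsilon$ such that*
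$$C(A^\pm\triangle A)\lesssim\varepsilon\ell,\qquad 1_{A^-}\le1_A\le1_{A^+}\text{ at the }n\text{ points}.$$

**Proof.** *Rounding.* Cut the range $|z|\le2\ell$ into $O(L\ell)$ *zones* of length at most $1/L$. For each $j$ and each zone, apply Lemma 2, with $H=\lceil2\log_2n\rceil$, to the law of $f_j$ when $z$ is uniform on the zone. Treat each of the two tails as one bin of level $\infty$. In total there are $M\lesssim kL\ell^2/\varepsilon$ bins.

In each bin $[a,b]$, draw an independent uniform point. Round values below it to $a$, and the others to $b$. This gives step functions $\tilde f_j$, independent across $j$, with mean $f_j$.

For a point $u$, let $[a_j,b_j]$ be the bin containing $f_j(u_j)$, let $d_j=b_j-a_j$, and let $S=\sum_jf_j(u_j)$. For $\tau\ge0$, put $\sigma_\tau^2=2\ell\sum_{d_j\le\tau}d_j^2$ and
$$S^+_\tau=\sum_{d_j>\tau}b_j+\sum_{d_j\le\tau}\tilde f_j+\sigma_\tau,\qquad S^-_\tau=\sum_{d_j>\tau}a_j+\sum_{d_j\le\tau}\tilde f_j-\sigma_\tau.$$
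Define
$$A^-=\{S_\tau^+\le0\text{ for some }\tau\},\qquad A^+=\{S^-_\tau\le0\text{ for all }\tau\}.$$

Call $u$ *valid* if $|\sum_{d_j\le\tau}(\tilde f_j-f_j)|\le\sigma_\tau$ for all $\tau$. By Hoeffding's inequality, a given $u$ is invalid with probability at most $2(k+1)n^{-4}$. Hence some rounding makes all $n$ points valid and leaves an invalid set of $C$-measure at most $1/n$.

At valid points, $1_{A^-}\le1_A\le1_{A^+}$. Let $\underline S_\tau$ and $\overline S_\tau$ be obtained from $S$ by replacing $f_j$ with $a_j$ and $b_j$, respectively, whenever $d_j>\tau$. A valid point of $A^+\setminus A^-$ satisfies
$$\underline S_\tau-2\sigma_\tau\le0\le\overline S_\tau+2\sigma_\tau\quad\text{for every }\tau.\tag{2}$$

*The probability of (2).* Condition on $W$ and on the zones containing the $Z_j$. Outside conditioning values of probability $O(1/n)$, the $Z_j$ are independent, with densities within a factor $e$ of uniform on their zones. Bins of level $\infty$ contribute only $O(1/n)$ to the probabilities below.

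Let $s_{jh}$ be the numbers that Lemma 2 gives for these zones, and put
$$N(s)=\sum_{(j,h):\,s_{jh}\ge s}2^{-h}\le k.$$
Let $s_*$ be the largest $s$ with $N(s)\ge c_1\ell$, where $c_1$ is a large constant. Set $s_*=0$ if there is none. Take $\tau=2s_*$.

Pass from $S$ to $\underline S_\tau$ one coordinate at a time. Given the other coordinates, the $j$th replacement can cross a fixed level $y$ only if $f_j$ lies in one particular bin of length greater than $\tau$. By Lemma 2,
$$\Pr(\underline S_\tau\le y<S)\lesssim\varepsilon\sum_{s_{jh}>s_*}2^{-h}+\frac1n\lesssim\varepsilon\ell.\tag{3}$$
The same bound holds for $\Pr(S<y\le\overline S_\tau)$. If $s_*=0$, then $\sigma_\tau=0$, and these bounds suffice because $S$ has no atoms.

Otherwise let $V=\max_{s\le s_*}s^2N(s)$, so that $V\ge c_1\ell s_*^2$. The variables $d_j^21\{d_j\le\tau\}$ are independent and bounded by $\tau^2$. Their sum has mean at most a constant times
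$$s_*^2+\int_0^{s_*}s\min\{k,V/s^2\}\,ds\lesssim V\ell.$$
By Bernstein's inequality, $\sigma_\tau\le\sigma_*:=c_2\ell\sqrt V$ with probability at least $1-1/n$.

Now take an $s$ attaining $V$. By Lemma 2.*i*, the law of each $f_j$ is a mixture with an $s$-spread component, and the weights of these components sum to at least $N(s)/(2e)$. Since $N(s)\ge c_1\ell$, at least $N(s)/(4e)$ coordinates are drawn from these components, except with probability $1/n$. Kesten's inequality gives
$$\Pr(|S|\le2\sigma_*)\lesssim\Big(1+\frac{\sigma_*}s\Big)\frac\varepsilon{\sqrt{N(s)}}+\frac1n\lesssim\varepsilon\ell.$$
Together with (3) and its counterpart at $y=\pm2\sigma_*$, this shows that (2) has probability $O(\varepsilon\ell)$.

*Counting.* Let $\mathcal G_\varepsilon$ consist of all sets of the form $A^\pm$ built from step functions $a_j,b_j,\tilde f_j$ with $O(M)$ pieces in total. The coordinates of $2n$ points can be assigned to pieces in $n^{O(M)}$ ways.

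Given the assignment, the ordering of the $d_j$ at each point is decided by linear inequalities in the $O(M)$ step heights. Given these orderings, membership is decided by inequalities of degree at most two. There are $n^{O(1)}$ inequalities at each stage, so Warren's (1968) bound gives $n^{O(M)}$ patterns. ■

*The first term of (1).* Suppose a class cuts at most $e^G$ subsets from $2n$ points. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) says that, with probability at least $1-n^{-2}$, all its members satisfy
$$|P_n(B)-C(B)|\lesssim\sqrt{C(B)(G+\ell)/n}+(G+\ell)/n.$$

Use Lemma 3 at $\varepsilon=1/2,1/4,\dots$, down to $\varepsilon_*\asymp\sqrt{kL/n}$. Apply the inequality to the first approximant and to the set differences of consecutive approximants. Each of the $O(\ell)$ steps contributes at most a constant times
$$\ell^2\sqrt{kL/n}+kL\ell^3/(\varepsilon n).$$
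At the last level, $(P_n-C)(A)\le(P_n-C)(A^+)+O(\varepsilon_*\ell)$, and $A^-$ gives the corresponding lower bound. Hence $E\,D(P_n,C)\lesssim\ell^3\sqrt{kL/n}$.

*The second term of (1).* Put $\gamma=\sqrt{\ell/m}$. Bernstein's inequality for binomial counts and a union bound show that, with probability at least $1-1/n$,
$$|T_j(u)-u|\lesssim\gamma\sqrt{u(1-u)}+\gamma^2\quad\text{for all }j,u.$$
Work on this event. With $c_3$ large, define
$$\delta(z)=\min\{c_3\gamma\cosh(z/2),\,1/(4L)\}.$$
Outside a set of $C$-measure $O(kL^2\gamma^2)$, the map $T$ moves each $z_j$ by at most $\delta(z_j)$. By monotonicity of the $f_j$, it suffices to bound the total variation distance between $Z$ and $(\phi_j(Z_j))_j$, where $\phi_j(z)=z\pm\delta(z)$ with any fixed signs.

Let $\eta_j(W)$ be the conditional probability that the Lipschitz requirement of Condition 1 fails for $j$. If $\log g_j$ is $L$-Lipschitz within distance $1/2$ of $z$, then $|\delta'|\le\delta/2$ gives
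$$\left|\log\frac{g_j(\phi_j(z))\phi_j'(z)}{g_j(z)}\right|\le2L\delta(z).$$
Otherwise the requirement fails at both $z$ and $\phi_j(z)$. So the conditional squared Hellinger distance in coordinate $j$ is $O(L^2E[\delta(Z_j)^2|W]+\eta_j)$.

Conditional independence gives $E\min\{1,\sum_j\eta_j\}\le2/n$. Uniformity of the margins gives $E\delta(Z_j)^2\lesssim\gamma^2\ell$. Squared Hellinger distance is subadditive on products, so the total variation distance is $O(\ell L\sqrt{k/m})$. This also dominates $kL^2\gamma^2$ whenever the theorem is nontrivial. ■

### 4.3 Proof of Theorem 2

By the Varshamov–Gilbert argument, there is $\Theta\subset\{-1,1\}^k$ with $\log|\Theta|\gtrsim k$ and $|\theta\cdot\theta'|\le k/2$ for distinct members. For $0<a\le1/2$, consider the correlation matrices
$$\Sigma_\theta=(1-a/k)I+(a/k)\theta\theta^\top.$$
With standard normal margins, the portfolio $\theta/\sqrt k$ has variance $1-a/k+a$ under $\Sigma_\theta$. Under any other $\Sigma_{\theta'}$, its variance is at most $1-a/k+a/4$. The copulae are therefore separated in $D$ by a constant times $a$.

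The Kullback–Leibler divergence of each sample from an independent Gaussian sample is $-\frac n2\log\det\Sigma_\theta\lesssim na^2$. Take $a$ to be a small multiple of $\min\{1,\sqrt{k/n}\}$. Fano's inequality, or the two point bound when $k$ is bounded, completes the proof. ■

## 5 Conclusion and Some Open Questions

Under Condition 1 with logarithmic $L$, the empirical Bernstein copula of order $n$ estimates all portfolio distributions, for all margins, from a sample nearly linear in the number of assets. It needs no tuning and no model for the factors.

Three gaps remain. We do not claim that the powers of $\log n$ and $L$ in Theorem 1 are optimal. We have not removed the power of $\log\log n$ in Theorem 3, and its lower bound concerns the empirical measure rather than all estimators. Finally, unbounded utilities, such as the negative exponential, would need additional assumptions on the tails of the margins.

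## A Proof of Theorem 3

**Notation.** Here $n$ is large, $J=\lceil\log_2n\rceil$, $t$ ranges over the powers of two in $[1/n,1]$, and $|\cdot|$ denotes Lebesgue measure. We write $X\preceq Y$ if $X\le c'(\log J)^cY$, where $c$ is absolute and $c'$ may depend on $k$ and on the density bound.

A *code* is a partition of a family of objects, which we describe by listing the data recorded. It is *short* if the logarithm of the number of cells is $\preceq1/t$. An additive set is *regular* if every $f_j$ is an increasing homeomorphism of $(0,1)$ onto $\mathbb R$.

The theorem will follow from this statement.

**Proposition A.** *On any family of at most $e^n$ regular sets, there are a short code for each $t$ and numbers $a_t(A)$ with $\sum_ta_t(A)^2\preceq1$, such that sets with the same code satisfy $|A\triangle B|\preceq t\,a_t(A)$.*

We use three known facts.

(F1) $N$ linear forms in $d$ variables have at most $\{c(1+N/d)\}^d$ sign patterns.

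(F2) For any distribution on such forms, $\mathbb R^d$ splits into $\exp\{O(d\log(2/\delta))\}$ cells such that two points of a cell disagree on whether the form is negative with probability at most $\delta$ (Haussler, 1995).

(F3) Let $g$ be Lipschitz, and let $e_g(\sigma,h)$ be its uniform distance from the affine functions on $[\sigma-h,\sigma+h]$. Then $\iint(e_g/h)^2\,d\sigma\,dh/h\lesssim\int g'^2$ (Dorronsoro, 1985).

For $t>J^{-20}$, record the signs of $\sum_jf_j$ on the grid of mesh $t$, and set $a_t=1$. This code is short by (F1), and it confines $A\triangle B$ to volume $O(kt)$. There are only $O(\log J)$ such scales. Until Section A.4 we therefore assume $t\le J^{-20}$.

### A.1 Flatness of Curves

A *curve* is the graph of an increasing homeomorphism $\varphi$ of $[0,1]$; decreasing graphs are reflected. Put $\Lambda=\lceil c_0\log J\rceil$, with $c_0$ large.

A *frame* is a choice of units $(rt,t)$ or $(t,rt)$ on the two axes, where $r\in[1,J^5]$ is a power of $1+1/\Lambda$. There are $\preceq1$ frames. In frame coordinates $(x,y)$, write the curve as $x=X(\sigma)$ with parameter $\sigma=x+y$, and extend $X$ by constants. Define
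$$b_t(\varphi)^2=J^{-2}+\sum_{\text{frames}}rt\int e_X(\sigma,20\Lambda)^2\,d\sigma.$$

In the original coordinates $(u,v)$, the quantity $u/r$ is a nondecreasing 1-Lipschitz function of $u/r+v$, with total increase $1/r$. Its squared derivative thus integrates to at most $1/r$. For frames $(t,rt)$ we exchange the roles of the axes. Then (F3) gives
$$\sum_tb_t(\varphi)^2\preceq1.\tag{4}$$

For a parameter interval $I$ of length between 1 and $20\Lambda$, let $\operatorname{dev}_\varphi(I)$ be the uniform distance of $X$ from the affine functions on $I$. For any collection of such intervals with overlap $\preceq1$ in each frame,
$$\sum_Irt\operatorname{dev}_\varphi(I)^2\preceq b_t(\varphi)^2.\tag{5}$$

**Lemma A1.** *Choose one line along each horizontal and each vertical strip of the grid of mesh $t$. Let $E$ be the region between two curves $\varphi,\varphi'$. Let $R$ be a union of grid squares, and let $R^*$ be its $7t$-neighbourhood in the maximum norm. Then*
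$$|E\cap R|\preceq t\cdot\operatorname{length}(E\cap R^*\cap\text{lines})+t\{b_t(\varphi)+b_t(\varphi')\}.$$

**Proof.** Use the frame $r=1$. For a square $Q$, let $l$ be the length of $E\cap Q^*\cap\text{lines}$ in frame units. If $l\ge1$, or if neither curve meets $Q$, then $E\cap Q$ has area at most $l$.

Otherwise one curve meets $Q$ at some parameter $\sigma_0$. In each of $[\sigma_0-6,\sigma_0-2]$ and $[\sigma_0+2,\sigma_0+6]$, it either crosses a chosen line or reaches a common endpoint of the two curves. At these parameters the two functions $X$ differ by $O(l)$. Between them, they differ by $O(l+\operatorname{dev}_\varphi+\operatorname{dev}_{\varphi'})$, with deviations taken on $[\sigma_0-6,\sigma_0+6]$.

There are $O(1/t)$ squares of this last kind. Sum over squares, and use (5) and the Cauchy–Schwarz inequality. ■

### A.2 Many Parallel Slices

Parallel planar slices of a regular set are curves of the form
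$$g(v)=f(u)+c_s,\qquad s=1,\dots,N,\tag{6}$$
with the same increasing homeomorphisms $f,g:(0,1)\to\mathbb R$.

**Lemma A2.** *For $N\le J^3$, there is a short code on the systems (6) such that systems $(\varphi_s)$ and $(\varphi'_s)$ with the same code satisfy*
$$\|\varphi_s-\varphi_s'\|_1\preceq t\{b_t(\varphi_s)+b_t(\varphi'_s)\}\quad\text{for every }s.$$
*Moreover, $\varphi_s$ and $\varphi'_s$ meet the same squares of the grid of mesh $t$.*

**Proof.** *Step 1: coarse information.* For each curve, record the squares it meets in a dyadic grid of mesh $T\in[J^6t,2J^6t]$. This takes $O(N/T)$ bits. These squares and their neighbours form the *corridor* of the curve.

Cut each curve into consecutive arcs whose smaller extent is $t$, with a possibly incomplete last arc. Write $\rho t$ for the larger extent, so that $\sum\rho t\le2$ along a curve. Call an arc *long* if $\rho>J^5$ or if it is the last one.

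There are $O(J^{-2}/t)$ long arcs in the system. Each meets at most three strips of width $t$ across its thin direction. Record these strips, and subdivide each into $J$ strips. The refined grid has $O(1/t)$ lines.

Record the signs of $f(u)+c_s-g(v)$ at the vertices of this grid in the $s$th corridor. These are $J^{O(1)}/t$ forms in $O(1/t)$ variables, so the record is short by (F1). Corresponding curves now meet the same cells, and the region between them lies in those cells. The cells met by the long arcs of one curve have total area $O(t/J)$.

*Step 2: a doubling argument.* Fix a frame and a dyadic $\beta\in[1/J,6\Lambda^{-2}]$, and put $\eta=\Lambda\beta$. We work in frame coordinates. A *link* is a pair $(s,x)$ such that, on $[x-\Lambda,x+\Lambda]$, the map $\varphi_s$ is within $\beta$ of an affine map with slope in $[1-2/\Lambda,1+2/\Lambda]$.

We build increasing finite sets $X_i,Y_i$ on the two axes, starting from the integers. A link is *pinned* at stage $i$ if
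$$|\varphi_s(p)-q|\le\eta\quad\text{for some }q\in Y_i\text{ and some }p\in X_i\text{ with }|p-x|\le\Lambda/4.$$
For each unit interval containing the abscissa $x$ of an unpinned link, select one such link. Do the same for the ordinates $\varphi_s(x)$. For every selected link, add to $Y_i$ the images of the points of $X_i$ within $4i+1$ of $x$. Also add to $X_i$ the preimages of the points of $Y_i$ within $4i+1$ of $\varphi_s(x)$. This defines stage $i+1$.

We claim the following for $i\le i_*=\lfloor\Lambda/100\rfloor$. If $(s,x)$ is unpinned at stage $i$, then $X_i$ has $2^i$ points within $4i+1$ of $x$, separated by at least $\eta(1-4i/\Lambda)$. The same holds for $Y_i$ around $\varphi_s(x)$.

This is clear for $i=0$. A link unpinned at stage $i+1$ was unpinned at stage $i$, so some selected link has its ordinate in the same unit interval. By induction, the selected link has $2^i$ separated points on each axis. Mapping them in either direction reduces the guaranteed separation by at most $2\eta/\Lambda+2\beta=4\eta/\Lambda$. Since the selected link is unpinned, the images are more than $\eta$ from the old points.

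We thus have $2^{i+1}$ suitably separated points, all within $4i+5$ of $\varphi_s(x)$. The argument on the other axis is the same, with the loss $4\eta/\Lambda$ also applied to the distances from old points. This proves the claim.

Since $\eta\ge1/J$ and $c_0$ is large, there is no room for $2^{i_*}$ such points. Hence every link is pinned at stage $i_*$.

*Step 3: recording the pins.* Record each selected link by its index $s$, its base point, and its affine map, rounded to multiples of $J^{-2}$. The rounded map has error at most $2\beta$. Base points lie in corridors, so we are choosing $O(\Lambda/t)$ items out of $J^{O(1)}/t$. This record is short.

A *seed* is an integer, or an integer $\pm10\eta$, on either axis. A *word* starts at a seed and applies at most $i_*$ recorded links or their inverses. Its *nominal* position is computed with the recorded affine maps, and its *actual* position with the curves. We admit only words whose nominal position, before each step, is within $\Lambda/2$ of the base point used.

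Each step multiplies the discrepancy between the two positions by at most $1+4/\Lambda$ and adds at most $3\beta$. So for every system with this record, actual and nominal positions differ by at most $\eta/10$.

By (6), the value of $f$ or $g$ at an actual position is its value at the seed plus a signed sum of the $c_s$. This is a linear form in $O(1/t)$ variables, determined by the word. Record the sign of $f(p)+c_s-g(q)$ for all pairs of words whose nominal point $(p,q)$ lies in the $s$th corridor.

Only $J^{O(1)}$ distinct recorded links have base points near a given position on either axis, because each curve has slope near one around its links. Hence at most $J^{O(\Lambda)}$ words end in any interval of the coarse grid. There are therefore $J^{O(\Lambda)}/t$ forms, and (F1) shows that this record is short too.

Let $p,q$ pin a link of the first system. Both are actual positions of words from integer seeds. Replacing the seed of $q$ by its two neighbours gives words $q^\pm$ at distances between $5\eta$ and $20\eta$ on either side of $q$. Thus
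$$g(q^-)<f(p)+c_s<g(q^+).$$
The same inequalities hold in any system with the same code. Consequently:

$(*)$ *For every link $(s,x)$ of the first system, $\varphi'_s$ passes within $O(\Lambda\beta)$ of a point of $\varphi_s$ whose abscissa is within $\Lambda/4$ of $x$.*

Make these records for all frames and all $\beta$. The code remains short.

*Step 4: the area.* Take an arc of $\varphi_s$ that is not long. Choose a frame in which both its extents lie in $[1,1+1/\Lambda]$. The cells meeting the arc lie within frame distance $O(1)$ of it. Let $x_0$ be its initial abscissa, let $I$ be the parameter interval of radius $10\Lambda$ about its start, and put $d=\operatorname{dev}_{\varphi_s}(I)$.

If $d>\Lambda^{-2}$, these cells have true area $O(rt^2)\preceq rt^2d$.

Otherwise, on $[x_0-4\Lambda,x_0+4\Lambda]$, the map $\varphi_s$ is within $3d$ of an affine map with slope in $[1-2/\Lambda,1+2/\Lambda]$. So $(s,x_0\pm2\Lambda)$ are links for some admissible $\beta\lesssim d+1/J$. By $(*)$, the curves come within $O(\Lambda\beta)$ of each other on both sides of the arc. Between these places they stay within $O(\Lambda\beta+\operatorname{dev}_{\varphi'_s}(I))$.

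In both cases the arc contributes area
$$\preceq rt^2\{1/J+\operatorname{dev}_{\varphi_s}(I)+\operatorname{dev}_{\varphi_s'}(I)\}.$$
The intervals $I$ have overlap $O(\Lambda)$ in each frame, and $\sum rt\le2$. The Cauchy–Schwarz inequality and (5) finish the proof. ■

### A.3 Three Dimensions

**Lemma A3.** *Proposition A holds for $k=3$.*

**Proof.** Let $A_{j,u}$ be the slice of $A$ at $u_j=u$, and let $p_j(u)=|A_{j,u}|$ be the $j$th *profile*. Profiles and boundaries of slices are curves. Put
$$a_t(A)=\sum_{j=1}^3\Big\{b_t(p_j)+J^{-3}\sum_{0<s<J^3}b_t(A_{j,s/J^3})+\int_0^1b_t(A_{j,u})\,du\Big\}.$$
By (4) and Minkowski's inequality, $\sum_ta_t^2\preceq1$. Also $a_t\ge1/J$. Record $\lfloor\log_2a_t\rfloor$, together with the codes of Lemma A2 for each profile and for the slices $u_j=s/J^3$ in each direction. Below, $A$ and $B$ have the same code, and $E=A\triangle B$.

*The part seen by the slices.* Call a grid column in direction $j$ *marked* if the boundary of one of the slices $u_j=s/J^2$ meets its base square. Let $F$ be the union of the marked columns in all three directions. It is the same for $A$ and $B$. Let $F^{**}$ be its $14t$-neighbourhood.

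The enlarged columns in one direction have base area $O(J^2t)$. Within them, replacing each slice by the preceding slice of the form $s/J^3$ changes $A$ or $B$ by volume $O(t/J)$, by monotonicity. Lemma A2 therefore gives
$$|E\cap F^{**}|\preceq t\,a_t(A).\tag{7}$$
In an unmarked column, the boundary of $A$ lies between two consecutive levels $s/J^2$. It meets only $O(J^{-2}/t)$ cubes of that column.

*Sampling the remainder.* Choose independent uniform points $\omega_{ji}$, one in each grid interval of each axis. Let $N_A(u)$ be $t^2$ times the number of points $(u,\omega_{2i},\omega_{3l})$ in $A\setminus F$. Its mean is the area $\bar p_A(u)$ of the slice of $A\setminus F$ at $u_1=u$.

Changing one $\omega_{ji}$ changes the count by at most the number of cubes outside $F$ that the boundary of this slice meets in the corresponding column. These numbers are $O(J^{-2}/t)$ each, and their sum is $O(1/t)$. By the Efron–Stein inequality, $\operatorname{var}N_A(u)\lesssim t^2/J^2$.

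By Markov's inequality, with probability at least $1/2$ we have, in all three directions,
$$\|N_A-\bar p_A\|_1\lesssim t/J,\qquad t\sum_ib_t(A_{j,\omega_{ji}})\lesssim a_t(A).\tag{8}$$
Since the family has at most $e^n$ members, some fixed list of $2n$ choices of $\omega$ contains a successful choice for every member. Record its index.

Now $\|\bar p_A-\bar p_B\|_1$ is at most $|E\cap F|$ plus the distance between the full profiles. Hence (7), (8) and Lemma A2 give
$$\|N_A-N_B\|_1\preceq t\,a_t(A).\tag{9}$$

*Excluding cancellation in (9).* Record the signs of $\sum_jf_j$ on a dyadic grid of mesh about $Jt$. By (F1), this takes $O(1/t)$ bits. It confines $E$ to a known band of $O(J/t^2)$ cubes of side $t$. Let $n_I$ be the number of band cubes whose first side is the interval $I$.

Draw a band cube $(I,i,l)$ uniformly, and then a band cube $(I,i',l')$ uniformly among those with the same $I$. Consider the form
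$$f_2(\omega_{2i})+f_3(\omega_{3l})-f_2(\omega_{2i'})-f_3(\omega_{3l'}).$$
Record the cell given by (F2) with $\delta=J^{-4}$, and do likewise in the other two directions. These records are short. If $\pi_I$ is the conditional probability that $A$ and $B$ disagree on the sign, then $\sum n_I\pi_I\le J^{-4}\sum n_I$.

For $u\in I$, let $x(u)$ and $y(u)$ count the sampled points outside $F$ in $A\setminus B$ and in $B\setminus A$, respectively. Each pair consisting of one point of each kind is a disagreement. So $\min\{x,y\}\le n_I\sqrt{\pi_I}$, and
$$t^2\int(x+y)\,du\le\|N_A-N_B\|_1+2t^3\sum_In_I\sqrt{\pi_I}\preceq t\,a_t(A).\tag{10}$$
The left side is $t^2$ times the length of $E\setminus F$ on the sampled lines in direction 1. The same bound holds in the other directions.

Apply Lemma A1 in each sampled plane $u_j=\omega_{ji}$, using (8) and (10). It shows that $t$ times the total area of $E$ on these planes, at distance more than $7t$ from $F$, is $\preceq t\,a_t(A)$. Apply it again in every plane $u_3=u$, with the lines $u_1=\omega_{1i}$ and $u_2=\omega_{2i}$, and integrate over $u$. This gives $|E\setminus F^{**}|\preceq t\,a_t(A)$. With (7), the proof is complete. ■

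### A.4 Any Dimension

**Proof of Proposition A.** For $k=2$, use Lemma A2 with $N=1$ and $a_t=b_t$, and record $\lfloor\log_2b_t\rfloor$.

For $k>3$, let $X_i=f_i(U_i)$ with independent uniform $U_i$. Let $H_j$ be the distribution function of $X_1+\dots+X_j$, and let $g_j$ be the quantile function of $X_{j+1}+\dots+X_k$. For $2\le j\le k-1$, define
$$A^{(j)}=\{H_{j-1}^{-1}(w)+f_j(u)+g_j(v)\le0\},\qquad A_j=\Big\{\sum_{i\le j}f_i(u_i)+g_j(v)\le0\Big\}.$$
Each $A^{(j)}$ is a regular set in three dimensions. Moreover, $A_2=A^{(2)}$ and $A_{k-1}=A$.

Write $A^{(j)}=\{w\le q_A(u,v)\}$, and let $q_A^*$ be the decreasing rearrangement of $q_A$. The variable $\rho_A=H_{j-1}(\sum_{i<j}f_i(u_i))$ is uniform, and
$$A_j=\{\rho_A\le q_A\},\qquad A_{j-1}=\{\rho_A\le q^*_A\}.$$
Since $q_A$ and $q_A^*$ have the same law,
$$\begin{aligned}|A_j\triangle B_j|&\le|\{\rho_A\le q_A^*\}\triangle\{\rho_B\le q_A^*\}|+\|q_A-q_B\|_1\\&\le|A_{j-1}\triangle B_{j-1}|+\|q_A^*-q_B^*\|_1+\|q_A-q_B\|_1.\end{aligned}$$
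Rearrangement is a contraction in $L_1$, so $|A\triangle B|\le2\sum_j|A^{(j)}\triangle B^{(j)}|$. Record the codes of all the $A^{(j)}$, and put $a_t(A)=\sum_ja_t(A^{(j)})$. ■

**Proof of Theorem 3.** For *i*, we may take the $h_j$ positive. Transforming each axis by the normalized integral of $h_j$ preserves the additive sets and reduces the problem to a law with bounded density, still denoted by $C$. By reflection, it suffices to treat nondecreasing $f_j$.

Take a power of two $M\asymp\sqrt{n/J}$. Every additive set lies between two additive sets whose $f_j$ are constant on the intervals of mesh $1/M$, and whose volumes differ by $O(k/M)$. By (F1), there are $\exp\{O(k^2MJ)\}$ such step sets. Approximate each of them within volume $n^{-2}$ by a regular set, and apply Proposition A to this family.

For a step set $A$, choose the representative of its cell at each $t=1,1/2,\dots,1/M$. Consecutive representatives differ in measure by $\preceq t(a_t+a_{t/2})$, and the logarithm of the number of possible pairs is $\preceq1/t$. The last representative differs from $A$ by $\preceq1/M$.

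Apply Bernstein's inequality and a union bound to these differences. With probability at least $1-1/n$, every step set satisfies
$$\sqrt n\,|P_n(A)-C(A)|\preceq\sqrt J+\sum_t\sqrt{a_t(A)}\preceq J^{3/4},$$
where the last step is Hölder's inequality. This proves *i*.

Part *ii* follows from Lemma 1 and property (3), because the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\sup_u|T_j(u)-u|\lesssim m^{-1/2}$.

Finally, $\{u_2\le\varphi(u_1)\}$ is additive for every nonincreasing $\varphi$. For a uniform sample, the expected discrepancy over these sets is at least a constant times $r_n$ (Shor, 1986; see also Dudley, 1999, ch. 12). This proves *iii*. ■
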